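# A Short Proof of the Existence of Efficient Points in Locally Convex Spaces Ordered by Supernormal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a supernormal convex cone, not necessarily closed, in a Hausdorff locally convex space. Postolică proved that a set $A$ has an efficient point if $B\cap(A_0-K)$ is bounded and complete for some sets with $\emptyset\neq A_0\subseteq A\subseteq B\subseteq A+K$. We give a short direct proof. Bounded chains are totally bounded, so a maximal chain in the section has compact closure, and a nested intersection yields the efficient point. We also show that, for a closed pointed convex cone, total boundedness of all bounded chains is necessary for the theorem to hold.

**Key words.** Supernormal cone, efficient point, maximal chain, totally bounded set, domination property.

## 1. Introduction

Supernormal cones were introduced by Isac (see [7]) and allow completeness to replace compactness in existence theorems for Pareto optima. The main result of Postolică [10, Theorem 3.2] is of this kind. Its proof applies Isac's existence theorem to a section and then transfers efficiency from the section to the given set. Results of this type are also proved by showing that monotone nets are Cauchy and applying Zorn's lemma. Our proof starts from a different observation: although the section may be far from compact, each of its chains is relatively compact, because a bounded set of real numbers is covered by finitely many short intervals. One maximal chain then gives an efficient point of the given set itself. No net is constructed, no earlier theorem on efficient points is invoked, and no separate transfer is needed.

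The whole proof consists of Lemma 2.1 and the proof of Theorem 3.1. It uses two textbook facts [8, Chapters 0 and 6]:

- every partially ordered set contains a chain that is maximal under inclusion (Hausdorff's maximal principle);
- a totally bounded subset of a complete uniform space has compact closure.

## 2. Supernormal Cones and Bounded Chains

Throughout, $X$ is a real Hausdorff locally convex space, $\{p_\alpha:\alpha\in I\}$ is a family of seminorms defining its topology, and $X'$ is its topological dual. The set $K\subseteq X$ is a convex cone containing $0$.

DEFINITION 2.1 ([7], [10]). The cone $K$ is *supernormal* if each $p_\alpha$ is majorized on $K$ by some $f_\alpha\in X'$.

We write $x\preceq y$ when $y-x\in\overline K$. This relation is reflexive and transitive, since $\overline K$ is a convex cone. A *chain* is a set in which any two points are comparable for $\preceq$. A set is *totally bounded* if, for every continuous seminorm $p$ and every $\varepsilon>0$, it is a finite union of sets of $p$-diameter at most $\varepsilon$.

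LEMMA 2.1. *If $K$ is supernormal, then $\preceq$ is a partial order and every bounded chain is totally bounded.*

*Proof.* A continuous seminorm $p$ is majorized by some $c(p_{\alpha_1}+\dots+p_{\alpha_n})$ with $c>0$. Put $f=c(f_{\alpha_1}+\dots+f_{\alpha_n})$. Then $p\le f$ on $K$, and by continuity on $\overline K$. Thus

$$p(y-x)\le f(y)-f(x)\qquad\text{whenever }x\preceq y. \tag{1}$$

If $x\preceq y\preceq x$, adding the two instances of (1) gives $p(y-x)=0$ for every $p$, so $x=y$.

If $M$ is a bounded chain, cover the bounded set $f(M)\subseteq\mathbb R$ by finitely many intervals of length $\varepsilon$. Their preimages in $M$ cover $M$, and by (1) each has $p$-diameter at most $\varepsilon$. ∎

EXAMPLES.

1. The positive cone of $\ell^1$ is supernormal, with $f(x)=\sum x_n$. Hence every chain in the closed unit ball is relatively norm compact, although the ball is not even weakly compact.
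2. Normality is not enough. For the positive cone of $c_0$, the points $-(e_1+\dots+e_n)$, $n\ge1$, form a bounded chain with all mutual distances equal to $1$.

REMARK 2.1. The supernormality and pointedness of $\overline K$ are noted in [10, Remarks 2.2 and 3.8]. Inequalities of type (1) go back to Bishop and Phelps [1]; see Brøndsted [3] for uniform spaces. Their customary use is to verify a Cauchy condition. A close instance is the proof of Theorem 3.2 of Olbryś and Páles [9], which applies (1) to a sequence chosen from a chain in a metric group. Here (1) is applied to the whole chain at once.

## 3. Existence of Efficient Points

DEFINITION 3.1. A point $m$ is *efficient* for $A\subseteq X$ if $A\cap(m-K)=\{m\}$. The set of these points is denoted by $\mathrm{MIN}_K(A)$.

THEOREM 3.1 (Postolică [10, Theorem 3.2]). *Let $K$ be supernormal and $\emptyset\ne A_0\subseteq A\subseteq B\subseteq A+K$. If $S=B\cap(A_0-K)$ is bounded and complete, then $S$ contains a point of $\mathrm{MIN}_K(A)$.*

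*Proof.* Let $M$ be a maximal chain in $S$. It is non-empty because $A_0\subseteq S$. By Lemma 2.1 and the completeness of $S$, the closure $\overline M$ is a compact subset of $S$. Its closed subsets $\overline M\cap(x-\overline K)$, $x\in M$, are non-empty and nested, so they have a common point $m$. Thus

$$m\in S\qquad\text{and}\qquad m\preceq x\ \text{ for all }x\in M. \tag{2}$$

The set $A\cap(m-K)$ is non-empty, since $m\in B\subseteq A+K$. Let $a$ be any of its points. Then $a\in S$, because $A\subseteq B$ and $m-K\subseteq A_0-K$. Also $a\preceq m$, so $M\cup\{a\}$ is a chain by (2). Maximality gives $a\in M$, whence $m\preceq a$ and $a=m$. Therefore $A\cap(m-K)=\{m\}$. ∎

Isac's theorem, on which the proof in [10] depends, is now a consequence.

COROLLARY 3.1.1 (Isac [7]; [10, Theorem 3.1]). *Let $K$ be supernormal, and let $T_0$ be a non-empty, bounded and complete subset of $T\subseteq X$ such that $T\cap(x+K)\subseteq T_0$ for all $x\in T_0$. Then $T\cap(m+K)=\{m\}$ for some $m\in T_0$.*

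*Proof.* Apply Theorem 3.1 to the supernormal cone $-K$ with $A_0=A=B=T_0$. The resulting point $m\in T_0$ satisfies $T\cap(m+K)=T_0\cap(m+K)=\{m\}$. ∎

COROLLARY 3.1.2 (cf. [10, Remark 3.2 and Theorem 3.3(i)]). *Let $K$ be supernormal and $A\neq\emptyset$. The domination property $A\subseteq\mathrm{MIN}_K(A)+K$ holds in each of the following cases:*

(i) *there is a set $B$ with $A\subseteq B\subseteq A+K$ such that $B\cap(a-K)$ is bounded and complete for every $a\in A$;*

(ii) *$X$ is quasi-complete, $K$ and $A+K$ are closed, and $A\subseteq D+K$ for some bounded set $D$.*

*Proof.* For (i), apply Theorem 3.1 with $A_0=\{a\}$ for each $a\in A$.

For (ii), put $B=A+K\subseteq D+K$ and take $p,f$ as in (1). Since $f\ge0$ on $K$, every $x\in B\cap(a-K)$ satisfies

$$p(a-x)\le f(a)-f(x)\le f(a)-\inf f(D).$$

So the closed set $B\cap(a-K)$ is bounded, hence complete, and (i) applies. ∎

REMARK 3.1. The proof in [10] has three parts: Isac's theorem, obtained from a critical point of a set-valued dynamical system; an argument by contradiction that efficient points of $S$ lie in $A$; and a second one that they are efficient for $A$. Lemma 2.1 and the two paragraphs proving Theorem 3.1 replace all three.

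The shortest alternative known to us follows the scheme of [1]; see [4] and [5] for existence theorems based on monotone nets. One indexes an arbitrary chain as a net, proves that its scalar images converge, deduces that it is Cauchy, and passes to the limit in the order relations to obtain a lower bound. Zorn's lemma then gives a minimal point of $S$, which must still be transferred to $A$. In our proof a finite covering and a nested intersection replace the convergence steps. Moreover, a single use of maximality shows both that $m$ lies in $A$ and that it is efficient there.

The saving over this second route is smaller than the saving over [10], since both arguments use (1) and a maximal principle. The nested intersection is also classical: it is the usual device for compact ordered sets (Ward [12], Borwein [2]). What we contribute is the reduction of the complete case to that device through Lemma 2.1, together with the direct conclusion for $A$.

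The next theorem and the final remark show that both ingredients of the proof, the property of chains and the maximal principle, are forced by its conclusion.

THEOREM 3.2. *For a closed pointed convex cone $K$ in $X$, the following are equivalent:*

(a) *every bounded chain is totally bounded;*

(b) *$\mathrm{MIN}_K(A)\ne\emptyset$ whenever $\emptyset\ne A_0\subseteq A\subseteq B\subseteq A+K$ and $B\cap(A_0-K)$ is bounded and complete;*

(c) *every non-empty, bounded and complete set has an efficient point.*

*Proof.* The proof of Theorem 3.1 uses supernormality only through (a) and the antisymmetry of $\preceq$, so (a) implies (b). Taking $A_0=A=B$ shows that (b) implies (c).

Suppose that (a) fails. Then some bounded chain contains a sequence $(x_n)$ with $p(x_n-x_j)\ge1$ for all $n\ne j$, where $p$ is a suitable continuous seminorm. Every sequence in a chain has a monotone subsequence. Passing to one, and changing all signs if necessary, we may assume that $x_{n+1}\in x_n-K$ for all $n$. The set $\{x_n:n\ge1\}$ is bounded and has no efficient point. It is complete, because every Cauchy net in it is eventually constant. Thus (c) fails. ∎

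REMARK 3.2. Cones with property (c) were studied by Ha [6]. We claim no priority for this criterion, and include it to show that Lemma 2.1 isolates exactly the property required.

REMARK 3.3. Theorem 3.1 implies the axiom of choice; Borwein [2] compares existence theorems for compact sets with this axiom. Let $\mathcal F$ be a non-empty family of subsets of a set $J$ such that a set belongs to $\mathcal F$ exactly when all its finite subsets do. In $\mathbb R^J$ with the product topology, the cone $K=-\mathbb R^J_+$ is supernormal, since $|x_j|=-x_j$ on $K$.

The set $A$ of indicator functions of members of $\mathcal F$ is bounded. A Cauchy net in $A$ is eventually constant on each finite set of coordinates, so it converges to the indicator function of a set whose finite subsets all lie in $\mathcal F$. Hence $A$ is complete, and no choice has been used. Theorem 3.1 with $A_0=A=B$ gives an efficient point, that is, a maximal member of $\mathcal F$. This is Tukey's lemma, which is equivalent to the axiom of choice [8, Chapter 0].

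Consequently, sequential arguments using only the weaker principle of dependent choices, which suffice for Ekeland's principle and several of its extensions to uniform spaces [11], cannot prove Theorem 3.1 in full generality.
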